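# Transcendence and rigidity of orbits in tanh neural fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the curves traced by discrete neural-field systems with tanh activation, real parameters and a common time constant. For every orbit of every such system we prove an Ax–Schanuel inequality. It implies that a closed-form relation holds along an orbit only if it holds locally on the affine hull of the orbit. We then show that the shape of a recording determines its timing. If affine readouts of two systems trace a common arc that is not straight, they trace it at the same speed, and the two systems, restricted to the hulls of their orbits, have a common exact projection. We apply these results to the construction of sequential activity by Bolelli, Greco and Prandi. No affine readout of a finite network traces an arc of their Lotka–Volterra heteroclinic cycle. For networks sufficiently $C^1$-close to that target, one arc of a planar projection of an orbit passing near the three saddles determines the smallest population network, up to relabeling and signs. All statements concern exact data.

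## 1 Introduction

Sequential brain activity is often pictured as a curve that visits a few metastable states in turn, and heteroclinic cycles are a standard template for such curves [2]. Bolelli, Greco and Prandi [1] link this template to population dynamics. They approximate a Lotka–Volterra field $g$ by
$$
f_\theta(x)=-x+P\sigma(Wx+b), \tag{1.1}
$$
which is the image under $x=Py$ of the population system
$$
\dot y=-y+\sigma(Jy+b) \tag{1.2}
$$
with $J=WP$. They also give conditions under which $f_\theta$ has an attracting periodic orbit near the cycle of $g$.

This construction approximately preserves the path of the target and changes its timing. For general vector fields, path and timing are independent: multiplying the field by a positive function changes the residence times and leaves every orbit in place. We ask whether population networks have the same freedom. *Which curves can a finite network trace exactly, and can two networks trace the same curve at different speeds?* We take $\sigma=\tanh$, as in the simulations of [1], and place no restriction on the size, the rank or the real weights of the networks.

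### 1.1 Closed-form relations along an orbit

Classical results exclude algebraic orbits for particular equations, such as the van der Pol limit cycle [3], or for generic polynomial foliations [4]. Our first main result, Theorem 3.1, concerns every orbit of every tanh neural field. Ax's theorem [5] states that $k$ functions of time, independent over $\mathbb Q$ modulo constants, generate with their exponentials a field of transcendence degree at least $k+1$. We show that adjoining the coordinates of an orbit with $d$-dimensional affine hull gives the bound $k+d$.

Consequently, no closed-form equation distinguishes an orbit from its affine hull (Corollary 3.3). This covers exponentials, logarithms, algebraic operations and functions defined implicitly by them. Shumaylov et al. [6] show that one trajectory determines an analytic vector field when it is chaotic on an attractor of large enough dimension. Here a short arc of a limit cycle suffices, among all closed-form vector fields, provided that it does not lie in a hyperplane.

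### 1.2 The shape of a recording

Under suitable nondegeneracy conditions, feedforward tanh networks are determined by the function they compute [7, 8], and even by finitely many generic samples of it [9]. Recurrent networks are similarly determined by their responses to all inputs [10]. On the other hand, networks fitted to partial recordings can have the wrong mechanism [11].

Our second main result, Theorem 4.1, uses neither inputs nor time. The datum is an arc of the phase portrait of two recorded variables, given as a set of points. Both networks being compared may have any number of hidden variables. Unless the arc is straight, it determines the speed at which it is traced and the part of the network that drives the recording. This bears on the question, left open in [1], of which observations can tell population realizations apart.

### 1.3 Application to sequential activity

For the Lotka–Volterra target of [1], approximation cannot be avoided: no finite network follows any piece of a heteroclinic connection through an affine readout, at any speed. Moreover, the periodic orbit of a sufficiently accurate approximation encodes the network that produced it. The number of populations, their connectivity and their biases are determined by one arc of any planar projection.

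### 1.4 Structure of the paper

Section 2 fixes notation and recalls two results of differential algebra. Section 3 proves the transcendence theorem, and Section 4 the rigidity theorem. Section 5 treats the Lotka–Volterra target. A technical lemma on continuation in complex time is proved in the Supplementary material.

## 2 Preliminaries

### 2.1 Neural fields

A *neural field* on $\mathbb R^n$ is a vector field
$$
f(x)=-x+h(x),\qquad h(x)=c+\sum_{j=1}^N p_j\tanh v_j(x),\qquad v_j(x)=w_j\cdot x+b_j, \tag{2.1}
$$
with $c,p_j,w_j\in\mathbb R^n$ and $b_j\in\mathbb R$. Systems (1.1) and (1.2) have this form for tanh and for the logistic function. We call the $v_j$ the *inputs*. Dot products are always bilinear, and $f'(x)$ denotes the Jacobian.

The representation (2.1) is *reduced* if $p_j\ne0$, $w_j\neq0$ and $v_j\neq\pm v_k$ for $j\ne k$. Merging terms always produces a reduced representation. We use the following lemma of Sussmann [7].

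**(S)** If $v_1,\dots,v_N$ are nonconstant real affine functions, pairwise distinct up to sign, then $1,\tanh v_1,\dots,\tanh v_N$ are linearly independent.

Solutions of $\dot x=f(x)$ are real-analytic on $\mathbb R$. Every arc therefore has the same affine hull $H$ as the whole orbit. The solution is *spanning* if $H=\mathbb R^n$.

In general, write $H=x_0+B\mathbb R^d$ with $B$ injective, and let $B^+$ be a left inverse of $B$. The coordinate $z(t)$ of the solution in $H$ is a spanning solution of the neural field $B^+f(x_0+Bz)$, whose inputs are the restrictions of the $v_j$. We call this *passing to the hull*.

An affine surjection $S$ with linear part $C$ is an *exact projection* of $f$ onto $\bar f$ if $Cf(x)=\bar f(Sx)$ for all $x$.

### 2.2 Differentials and Ax's theorem

Let $\mathcal M$ be the field of meromorphic germs at a time $t_0\in\mathbb R$. Holomorphic germs $u_1,\dots,u_k$ are *free* if no nontrivial rational combination of them is constant.

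For fields $\mathbb C\subset F_0\subset F_1$, let $\Omega_{F_1/F_0}$ be the space of Kähler differentials. Its dual is the space of derivations of $F_1$ that vanish on $F_0$. The differentials of a family of elements span a space whose dimension is the transcendence degree of the family over $F_0$. For a holomorphic germ $u$, set
$$
\omega(u)=e^{-u}\,d(e^u)-du\in\Omega_{\mathcal M/\mathbb C}.
$$
The map $\omega$ is $\mathbb Q$-linear and vanishes on constants.

**Theorem 2.1** (Ax [5]). *If $u_1,\dots,u_k$ are free and $k\ge1$, then $\operatorname{trdeg}_{\mathbb C}\mathbb C(u,e^u)\ge k+1$.*

**Lemma 2.2** (Ax [5], Rosenlicht [12]). *Let $c_1,\dots,c_m\in\mathbb C$ be linearly independent over $\mathbb Q$, and let $U_0\in F_1$ and $U_1,\dots,U_m\in F_1^*$. If $dU_0+\sum_l c_l\,dU_l/U_l=0$ in $\Omega_{F_1/F_0}$, then $U_0,\dots,U_m$ are algebraic over $F_0$.*

### 2.3 An algebraic model of the dynamics

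Let $f$ be reduced. Let $\Lambda\subset\mathbb R^n$ be a finitely generated group containing every $2w_j$, with basis $\ell_1,\dots,\ell_r$. Set
$$
X=\mathbb C^n\times\operatorname{Hom}(\Lambda,\mathbb C^*)\cong\mathbb C^n\times(\mathbb C^*)^r .
$$
We write points as $(x,E)$, with $E=(E_\ell)_{\ell\in\Lambda}$, and put $\mathbf e(x)_\ell=e^{\ell\cdot x}$.

Distinct exponentials are linearly independent over the polynomials. Hence the lift $x\mapsto(x,\mathbf e(x))$ identifies the regular functions on $X$ with the *exponential polynomials* $\sum_{\ell\in\Lambda}F_\ell(x)e^{\ell\cdot x}$, where the sum is finite and $F_\ell\in\mathbb C[x]$. Let $L$ be the field of rational functions on $X$. In this field,
$$
\tanh v_j=\frac{\chi_j-1}{\chi_j+1},\qquad \chi_j=e^{2b_j}E_{2w_j}.
$$

The group $\mathbb C^n$ acts on $X$ by $\eta*(x,E)=(x+\eta,E\,\mathbf e(\eta))$. Its generators are $\partial^x_i+\partial^E_i$. Here $\partial^x_i$ differentiates in $x_i$ at fixed $E$, while $\partial_i^E$ annihilates $x$ and satisfies $\partial^E_iE_\ell=(\ell\cdot e_i)E_\ell$. Lifted solutions are integral curves of
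$$
D=(-x+h)\cdot(\partial^x+\partial^E),
$$
which is regular where $\Delta=\prod_j(1+\chi_j)$ is nonzero. The forms $\omega_\ell=dE_\ell/E_\ell-\ell\cdot dx$ are closed and vanish on $D$.

Let $V\subset X$ be the Zariski closure of a lifted solution. It is irreducible, because analytic functions on $\mathbb R$ form an integral domain. Its ideal is stable under $\Delta D$. Therefore a complex integral curve of $D$ that starts in $V$ remains in $V$ along any continuation avoiding $\{\Delta=0\}$.

## 3 Absence of closed-form relations along orbits

The following is the main result of this section.

**Theorem 3.1.** *Let $x(t)$ be a solution of a neural field whose affine hull has dimension $d$. For all free germs $u_1,\dots,u_k$,*
$$
\operatorname{trdeg}_{\mathbb C}\mathbb C(x,u,e^u)\ \ge\ d+k. \tag{3.1}
$$
*More precisely, if the solution is spanning, then $dx_1,\dots,dx_n,\omega(u_1),\dots,\omega(u_k)$ are linearly independent in $\Omega_{\mathcal M/\mathbb C}$.*

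Before proving it, we state its geometric meaning.

**Definition 3.2.** A holomorphic germ at $x^*\in\mathbb C^n$ is *of closed form* if it is a component of a holomorphic germ $U=(U_1,\dots,U_k)$ satisfying $k$ polynomial equations $Q(x,U,e^U)=0$, where the Jacobian of $u\mapsto Q(x^*,u,e^u)$ is invertible at $U(x^*)$.

Adding one equation at a time shows that this class is stable under arithmetic operations, exponentials, logarithms and simple roots of polynomials, away from their singularities. It contains real powers, trigonometric functions, Lambert's function, and feedforward networks of any depth with tanh, softplus or Gompertz activations.

**Corollary 3.3.** *Let $x(t)$ be a solution of a neural field $f$, with affine hull $H$. A closed-form germ at $x(t_0)$ that vanishes along the solution vanishes on a neighborhood of $x(t_0)$ in $H$. In particular, $H$ is invariant, and a closed-form vector field tangent to the orbit near $x(t_0)$ is parallel to $f$ on such a neighborhood.*

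*Proof.* Pass to the hull. Let $U$ and $Q$ be as in Definition 3.2, and put $u(t)=U(x(t))$. Apply Theorem 3.1 to a maximal free subfamily of the $u_l$. It gives derivations $\partial_1,\dots,\partial_n$ of $\mathcal M$ with $\partial_ix_l=\delta_{il}$ and $\partial_ie^{u_l}=e^{u_l}\partial_iu_l$ for all $l$.

Let $\mathsf J$ be the Jacobian in Definition 3.2, evaluated at $(x,U(x))$. The ring of germs $\mathcal R=\mathbb C[x,U,e^U,1/\det\mathsf J]$ is stable under each $\partial/\partial x_i$. Differentiating $Q=0$ shows that $\partial_iu$ and the restriction of $\partial U/\partial x_i$ to the solution satisfy the same invertible linear system. Hence the restriction map $\mathcal R\to\mathcal M$ carries $\partial/\partial x_i$ to $\partial_i$.

Its kernel is therefore stable under all partial derivatives. Every element of the kernel thus has zero Taylor series at $x(t_0)$. The last assertions follow by considering $a\cdot f$ with $a$ normal to $H$, and the $2\times2$ minors of the two vector fields. ∎

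**Remark 3.4.** The leak term is essential. The system $\dot x_1=\tanh x_2$, $\dot x_2=-\tanh x_1$ has the periodic orbits $\cosh x_1\cosh x_2=\text{const}$. Also, quadratures cannot be added to Definition 3.2. The neural field $\dot x_1=-x_1$, $\dot x_2=-x_2+\tanh x_1$ preserves $x_2/x_1+\int x_1^{-2}\tanh x_1\,dx_1$.

The proof of Theorem 3.1 has two ingredients. We show that a spanning solution lifts to a Zariski dense curve in $X$, and we classify the first integrals of $D$ built from algebraic functions and their logarithms. The reduction to these two statements follows the method of Ax and Rosenlicht [5, 12]. First integrals of this shape appear in Prelle and Singer [13], and the link between closed forms and derivations is developed in [14, 15].

### 3.1 Exponential polynomials

**Proposition 3.5.** *No nonzero exponential polynomial with real exponents vanishes along a spanning solution of a neural field.*

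Far from the origin, the leak makes the inputs move quickly, so a short loop in complex time encloses a pole of some $\tanh v_j$. Going around this loop displaces the state slightly in the direction $p_j$. Many turns produce a finite translation, as the following lemma states.

**Lemma 3.6.** *Let $f$ be reduced and let $V\subset X$ be the Zariski closure of a lifted solution. Let $\beta\in\mathbb R^N$ satisfy*
$$
\beta_j\ne0,\qquad\text{and}\qquad \beta_k=q\beta_j\ \text{ with } q\in\mathbb Q\ \text{ only if }\ v_k=qv_j. \tag{3.2}
$$
*Let $\mathbf x_m=(x^m,E^m)\in V$ satisfy $\chi_j(\mathbf x_m)\to e^{2\beta_j}$ for all $j$. Assume that $w_j\cdot x^m\to\infty$ for $j$ in a nonempty set $\mathcal J$, and that $w_k\cdot x^m$ is bounded for $k\notin\mathcal J$. Let $\mathcal C$ be the complex span of the $p_j$, $j\in\mathcal J$.*

*After passing to a subsequence, there is a basis $(\xi_i)$ of $\mathcal C$ such that every $\eta\in\mathcal Q=\sum_i[0,1]\,\xi_i$ is a limit of vectors $\eta_m$ with $\eta_m*\mathbf x_m\in V$. If $w_k\cdot\mathcal C=0$ for all $k\notin\mathcal J$, one can take $\eta_m\in\mathcal C$.*

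The proof is in Section S1. Obtaining flows from holonomy maps close to the identity is a known device for holomorphic foliations [16, 17], and poles of tanh were used for identification by Fefferman [8]. Note that an entire function on $\mathcal C$ that vanishes on $\mathcal Q$ vanishes identically.

*Proof of Proposition 3.5.* We use induction on $n$, the case $n=0$ being trivial. Take $f$ reduced, and let $F$ vanish along the solution. If $N=0$, the orbit lies on a line. Then $n=1$ and $F$ vanishes on an interval, so $F=0$.

Assume $N\ge1$. Choose $\Lambda$ to contain the exponents of $F$, and let $V$ be as in Section 2.3. A nonzero affine function has only isolated zeros along a spanning solution. Hence $\beta_j=v_j(x(t_1))$ satisfies (3.2) for all but countably many $t_1$. Fix such a time and put $\chi^*=(e^{2\beta_j})_j$.

*Step 1. A point at infinity.* Consider
$$
\pi:V\to(\mathbb P^1)^N\times(\mathbb C^*)^N,\qquad \pi=\big((w_j\cdot x)_j,(\chi_j)_j\big),
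$$
and let $V_0$ be the Zariski closure of its image. Let $r_0\ge1$ be the rank of the $w_j$ over $\mathbb Q$. Theorem 2.1 gives $\dim V_0\ge r_0+1$, whereas the image of $V_0$ in $(\mathbb C^*)^N$ has dimension at most $r_0$.

The fiber $\Phi\subset(\mathbb P^1)^N$ of $V_0$ over $\chi^*$ is nonempty, so it has positive dimension. Being projective, it is not contained in $\mathbb C^N$. Choose $z^*\in\Phi$ such that $\mathcal J=\{j:z_j^*=\infty\}$ is maximal under inclusion. Then $\mathcal J\ne\emptyset$. Define $\mathcal C$ as in Lemma 3.6.

For any nonempty Zariski open $O\subset V$, the set $\pi(O)$ contains a nonempty Zariski open subset of $V_0$. It is therefore dense in the usual topology. Thus there are $\mathbf x_m\in O$ with $\pi(\mathbf x_m)\to(z^*,\chi^*)$, and Lemma 3.6 applies to them.

*Step 2. We have $w_k\cdot\mathcal C=0$ for $k\notin\mathcal J$.* Take $O=V$ and pass to the limit in $\pi(\eta_m*\mathbf x_m)$. With the convention $\infty+a=\infty$, this gives
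$$
\big((z^*_j+w_j\cdot\eta)_j,\ (\chi_j^*e^{2w_j\cdot\eta})_j\big)\in V_0\qquad(\eta\in\mathcal Q).
$$
The part of $V_0$ on which exactly the coordinates in $\mathcal J$ are infinite is defined by polynomials in $(z_k)_{k\notin\mathcal J}$ and $\chi^{\pm1}$. Substitute the displayed point into one of them. The result is an exponential polynomial in $\eta$ that vanishes on $\mathcal Q$, hence on $\mathcal C$.

By the independence of distinct exponentials, it still vanishes when every exponential is replaced by $1$. Thus $(z_j^*+w_j\cdot\eta)_j\in\Phi$ for all $\eta\in\mathcal C$. If $w_k\cdot\eta\ne0$ for some $k\notin\mathcal J$, scaling $\eta$ to infinity gives a point of $\Phi$ that contradicts the maximality of $\mathcal J$.

*Step 3. The function $F$ vanishes on $x(t)+\mathcal C$.* Let $O$ be the set of $\mathbf x\in V$ for which $\eta\mapsto F(\eta*\mathbf x)$ is not identically zero on $\mathcal C$. This set is Zariski open. Suppose that it is nonempty, and take $\mathbf x_m\in O$ as in Step 1.

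The functions $F_m(\eta)=F(\eta*\mathbf x_m)$ are nonzero elements of a fixed finite-dimensional space of entire functions on $\mathcal C$. After normalization, a subsequence converges locally uniformly to some $F_\infty\neq0$. By Step 2 and Lemma 3.6, every point of $\mathcal Q$ is a limit of zeros of $F_m$ in $\mathcal C$. So $F_\infty$ vanishes on $\mathcal Q$, a contradiction.

*Step 4. Induction.* Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ with kernel $\mathcal C\cap\mathbb R^n\ne0$. By Step 2, $\Pi x(t)$ is a spanning solution of a neural field on $\Pi\mathbb R^n$. By Step 3, $F(\cdot+\eta)$ vanishes along it for every $\eta\in\ker\Pi$. The induction hypothesis gives $F=0$ on $\Pi\mathbb R^n+\eta$ for all such $\eta$, so $F=0$. ∎

### 3.2 First integrals

Let $f$ be reduced. Let $\bar L$ be an algebraic closure of $L$, and let $L_0\subset\bar L$ be the algebraic closure of $\mathbb C(x)$. Derivations of $L$ extend uniquely to $\bar L$. Write $E_k=E_{\ell_k}$ and
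$$
\vartheta_k=E_k\frac{\partial}{\partial E_k},\qquad \delta=x\cdot\partial^E=\sum_k(\ell_k\cdot x)\vartheta_k,\qquad \mathcal E=x\cdot\partial^x .
$$

**Lemma 3.7.** *Let $G\in\bar L$ satisfy $\delta G=\kappa_0+\sum_j\kappa_j\tanh v_j$ with $\kappa_0,\dots,\kappa_N\in L_0$. Then $\kappa_0=\dots=\kappa_N=0$ and $G\in L_0$.*

*Proof.* The derivation $\delta$ is $L_0$-linear, and the monomials $E_\ell$ are eigenvectors with distinct eigenvalues $\ell\cdot x$.

Suppose first that $G\in L_0(E)$. An irreducible Laurent polynomial $Q$ over $L_0$ does not divide $\delta Q$. Otherwise, comparing the extreme degrees in each $E_k$, the quotient would lie in $L_0$ and $Q$ would be a monomial. A pole of $G$ along $Q$ therefore gives a pole of $\delta G$ of order at least two. Each $1+\chi_j$ is squarefree, so the right-hand side has only simple poles. Hence $G$ is a Laurent polynomial.

The right-hand side has no pole at $E_k=0$ or $E_k=\infty$, so the Laurent polynomial $\delta G$ lies in $L_0$. Since it has no constant term, it vanishes, and $G\in L_0$. The $\kappa_j$ vanish by (S), which persists when scalars are extended from $\mathbb C$ to $L_0$.

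In general, $\delta$ commutes with conjugation over $L_0(E)$. The average of the conjugates of $G$ solves the same equation, so all $\kappa_j$ vanish. Then $\delta$ annihilates the coefficients of the minimal polynomial of $G$. They lie in $L_0$ by the first case, and so does $G$. ∎

Below, logarithms are formal symbols, and only their derivatives are used.

**Proposition 3.8.** *Assume that the span of the $p_j$ has codimension at most one. Let $I=U_0+\sum_lc_l\log U_l$, with $U_0\in\bar L$, $U_l\in\bar L^*$ and $c_l\in\mathbb C$. If $DI=0$, then $dI$ is a $\mathbb C$-linear combination of $\omega_{\ell_1},\dots,\omega_{\ell_r}$.*

*Proof. Step 1. Expansion at infinity.* The field of Puiseux series in $\rho^{-1}$ over $\bar L$ is algebraically closed. Hence the substitution $x\mapsto\rho x$, $E\mapsto E$ extends to an embedding $\iota$ of $\bar L$ into it. Let $\partial^x$ and $\vartheta_k$ act on the coefficients. The identities
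$$
\iota\,\partial^x=\rho^{-1}\partial^x\iota,\qquad \iota\,\vartheta_k=\vartheta_k\iota,\qquad \rho\,\partial_\rho\,\iota=\mathcal E\iota
$$
hold on $L$, and therefore on $\bar L$.

Factor the leading term out of each $\iota U_l$ and expand the remaining logarithm. Up to a constant multiple of $\log\rho$, this gives $\iota I=\sum_\nu\rho^\nu I_\nu$, where the exponents are rational, have a common denominator, and are bounded above. For $\nu\ne0$ we have $I_\nu\in\bar L$ and $\mathcal EI_\nu=\nu I_\nu$. The term $I_0$ may contain logarithms, but its derivatives lie in $\bar L$. The equation $DI=0$ becomes
$$
\delta I_{\nu-1}=(h\cdot\partial^E-\mathcal E)I_\nu+h\cdot\partial^xI_{\nu+1}\qquad\text{for all }\nu. \tag{3.3}
$$

*Step 2. The leading exponent.* Suppose that $dI\ne0$, and let $\nu$ be the largest index with $dI_\nu\neq0$. If $\nu\ne0$, then (3.3) at $\nu+1$ gives $\delta I_\nu=0$, so $I_\nu\in L_0$ by Lemma 3.7. Then (3.3) at $\nu$ reads $\delta I_{\nu-1}=-\nu I_\nu$. If also $\nu\ne1$, Lemma 3.7 forces $I_\nu=0$, a contradiction. Thus $\nu\in\{0,1\}$.

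*Step 3. The logarithmic term.* By Step 2 and (3.3), we have $I_1\in L_0$ and $\delta I_0=-I_1$. Put $\gamma_k=\vartheta_kI_0$ and $\alpha_i=\partial^x_iI_0$. Since $\vartheta_k$ commutes with $\delta$, we get $\delta\gamma_k=0$, so $\gamma_k\in L_0$.

Next, $\vartheta_k\alpha_i=\partial_i^x\gamma_k\in L_0$. Hence $\delta\alpha_i\in L_0$, and Lemma 3.7 gives $\alpha_i\in L_0$. It follows that $\partial_i^x\gamma_k=0$, so $\gamma_k\in\mathbb C$.

Subtract $\sum_k\gamma_k(\log E_k-\ell_k\cdot x)$ from $I$. This expression is annihilated by $D$ and has differential $\sum_k\gamma_k\omega_{\ell_k}$. We may thus assume that $\vartheta_kI_0=0$ for all $k$, and then $I_1=0$. It remains to show that $dI=0$.

*Step 4. The next two orders.* Equation (3.3) at $\nu=0$ reads $\delta I_{-1}=-x\cdot\alpha$. Lemma 3.7 gives $x\cdot\alpha=0$ and $I_{-1}\in L_0$. At $\nu=-1$ it reads
$$
\delta I_{-2}=I_{-1}+c\cdot\alpha+\sum_j(p_j\cdot\alpha)\tanh v_j ,
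$$
so $p_j\cdot\alpha=0$ for all $j$. By assumption, $x$ and the $p_j$ span $L_0^n$. Hence $\alpha=0$, so $dI_0=dI_1=0$. Step 2 now gives $dI=0$. ∎

### 3.3 Proof of Theorem 3.1

Passing to the hull, it suffices to prove the second assertion. Take $f$ reduced, and let $\Lambda$ be generated by the $2w_j$. Modulo the span of the $p_j$, the solution moves on a line. That span therefore has codimension at most one, and Proposition 3.8 applies.

By Proposition 3.5, restriction to the solution identifies $L$ with a subfield of $\mathcal M$, on which $d/dt$ acts as $D$. Since $\omega$ is $\mathbb Q$-linear, we may enlarge the given family and change its basis. So we assume that the free family is $\ell_1\cdot x,\dots,\ell_r\cdot x,u_1,\dots,u_k$.

The forms $dx_i$ and $\omega(\ell_i\cdot x)=\omega_{\ell_i}$ are a basis of the kernel of $\Omega_{\mathcal M/\mathbb C}\to\Omega_{\mathcal M/L}$. We must therefore show that the $\omega(u_i)$ are independent in $\Omega_{\mathcal M/L}$.

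Suppose not, and take a shortest relation $\sum a_i\omega(u_i)=0$, with one coefficient equal to $1$. Since $L$ is stable under $d/dt$, the Lie derivative $a\,db\mapsto\dot a\,db+a\,d\dot b$ is well defined on $\Omega_{\mathcal M/L}$. It annihilates every $\omega(u)$. Applying it to the relation and using minimality shows that all $a_i$ are constant.

Express the $a_i$ in a basis $(c_l)$ of the additive group that they generate. In $\Omega_{\mathcal M/\mathbb C}$ this gives
$$
\sum_ia_i\omega(u_i)=dU_0+\sum_lc_l\frac{dU_l}{U_l},\qquad U_l=e^{\hat u_l},\quad U_0=-\sum_lc_l\hat u_l, \tag{3.4}
$$
where the $\hat u_l$ are nontrivial integer combinations of the $u_i$. By Lemma 2.2, $U_0$ and the $U_l$ are algebraic over $L$.

The expression $I=U_0+\sum c_l\log U_l$ satisfies $DI=0$. Proposition 3.8 gives
$$
\sum_ia_i\omega(u_i)-\sum_i\gamma_i\,\omega(\ell_i\cdot x)=0\quad\text{in }\Omega_{\mathcal M/\mathbb C},
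$$
with $\gamma_i\in\mathbb C$. Regroup this nontrivial relation as in (3.4), and apply Lemma 2.2 over $\mathbb C$. Some nontrivial integer combination of the free family is then constant, a contradiction. ∎

## 4 Recovering the dynamics from the shape of a recording

We now compare two networks, each observed through an affine readout. By passing to the hulls, we may take both solutions to be spanning.

**Theorem 4.1.** *Let $x(t)$ and $\tilde x(t)$ be spanning solutions of neural fields $f$ on $\mathbb R^n$ and $\tilde f$ on $\mathbb R^{\tilde n}$. Let $A$ and $\tilde A$ be affine maps into the same space. Assume that the curve $Ax(t)$ is not contained in a line, and that the images of two compact intervals under $Ax$ and $\tilde A\tilde x$ have infinitely many points in common. Then the following hold.*

1. *There is $t_*\in\mathbb R$ such that $Ax(t)=\tilde A\tilde x(t+t_*)$ for all $t$.*
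2. *There are exact projections $S$ and $\tilde S$ of $f$ and $\tilde f$ onto one neural field $\bar f$, with $Sx(t)=\tilde S\tilde x(t+t_*)$. Moreover, $A=\bar AS$ and $\tilde A=\bar A\tilde S$ for one affine map $\bar A$.*

The assumption on the curve is necessary, since nonconstant scalar readouts with overlapping ranges trace a common segment. Note also that the joint system, with an unknown change of time, is not a neural field, so Section 3 does not apply to it directly.

The next lemma shows that a hidden input which drives the recording is visible in the geometry of the curve.

**Lemma 4.2.** *Let $f$ be reduced, let $\Lambda$ be generated by the $2w_j$, and let $s=Cx$, where $C$ is a real $m\times n$ matrix of rank $m\ge2$. Call $j$* observed *if $w_j$ lies in the row space of $C$. Put $D_s=(Ds_1)^{-1}D$. Let $L_s\subset L$ be the field generated over $\mathbb C$ by all $D_s^ks_i$ and $D_s^k\chi_j$, with $k\ge0$ and $j$ observed.*

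*If $Cp_j\ne0$ for some unobserved $j$, then there is $\ell\in\Lambda$, outside the row space of $C$, such that $\ell\cdot x$ and $E_\ell$ are algebraic over $L_s$.*

*Proof. Step 1. Choice of $\ell$.* Let $h_1=\sum Cp_j\tanh v_j$, summed over the unobserved $j$. It is nonconstant by (S). Choose $\xi\in\mathbb R^n$ with all $w_j\cdot\xi\ne0$. After changing the signs of some pairs $(p_j,v_j)$, we have $w_j\cdot\xi>0$ for all $j$.

Use $\tanh v=1+2\sum_{k\ge1}(-1)^ke^{-2kv}$ for $v>0$, and collect equal exponents. Where all $|\chi_j|>1$, this gives
$$
h_1=a_0+\sum_{\ell'}a_{\ell'}E_{\ell'} .
$$
The sum is nonempty, the $a_{\ell'}$ are nonzero vectors, and each $\ell'$ has the form $-2kw_j$ with $j$ unobserved.

Since $m\ge2$, we can perturb $\xi$ so that the numbers $\ell'\cdot\xi$ are distinct, $(C\xi)_1\neq0$, and $a_{\ell'}\wedge C\xi\ne0$ for all $\ell'$. Let $\ell$ maximize $\ell'\cdot\xi$. For all directions near $\xi$, it remains the unique maximizer, and the conditions on the $w_j$, on $(C\xi)_1$ and on $a_\ell$ persist.

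By Lemma 2.2, it suffices to prove that $\omega_\ell=0$ in $\Omega_{L/L_s}$. Suppose not. Then there is a rational vector field $Y$ on $X$ that annihilates $L_s$ and satisfies $\omega_\ell(Y)=1$.

*Step 2. A solution coming from infinity.* For large $R$, choose a real $x^0$ within distance $1$ of $R\xi$ such that $Y$ is regular at $(x^0,\mathbf e(x^0))$. Let $z(t)$, $t\le0$, be the solution of $\dot z=f(z)$ with $z(0)=x^0$.

Since $\frac{d}{dt}(e^tz)=e^th(z)$ and $h$ is bounded, $e^tz(t)$ stays within a fixed distance of $x^0$. Moreover,
$$
z(t)=e^{-t}\xi'+O(1)\qquad(t\to-\infty),
$$
with $\xi'/R$ close to $\xi$. For $R$ large, $Ds_1\ne0$ along this solution.

Transport the vector $Y(x^0,\mathbf e(x^0))$ along the lifted solution by the linearized flows of $D_s$ and of $D$. Call the results $Y(t)$ and $\hat Y(t)$. Every listed generator $G$ of $L_s$ is regular along the solution. The function $dG(Y(t))$ is analytic, and its derivative with respect to $s_1$ is $d(D_sG)(Y(t))$. All its derivatives thus vanish at $t=0$, and
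$$
dG(Y(t))=0\qquad(t\le0). \tag{4.1}
$$
The two flows have the same orbits, so $Y(t)=\hat Y(t)-\kappa(t)D$. By (4.1), $\kappa=ds_1(\hat Y)/Ds_1$.

The forms $\omega_{\ell'}$ are closed and vanish on $D$. Hence $\gamma_{\ell'}=\omega_{\ell'}(Y(t))=\omega_{\ell'}(\hat Y(t))$ is independent of $t$. It is additive in $\ell'$, and $\gamma_\ell=1$.

*Step 3. Asymptotics.* The $x$-component $\hat\eta$ of $\hat Y$ solves
$$
\frac{d\hat\eta}{dt}=-\hat\eta+\sum_jp_j\tanh'\!\big(v_j(z)\big)\Big(w_j\cdot\hat\eta+\tfrac12\gamma_{2w_j}\Big).
$$
The factors $\tanh'(v_j(z))$ are $O(\exp(-\epsilon e^{-t}))$ for some $\epsilon>0$. Gronwall's inequality applied to $e^t\hat\eta$ gives $\hat\eta=e^{-t}\hat\eta_\infty+o(1)$. The same argument, with $\gamma=0$, gives $\dot z=-e^{-t}\xi'+o(1)$.

It follows that $\kappa=\kappa_\infty+o(e^t)$. The $x$-component of $Y(t)$ therefore satisfies
$$
\eta(t)=\hat\eta-\kappa\dot z=e^{-t}\eta_\infty+o(1). \tag{4.2}
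$$

By (4.1), $Y(t)$ annihilates $s$, the observed $\chi_j$, and $D_ss=Ds/Ds_1$. Since $Ds-h_1$ depends only on $s$ and the observed $\chi_j$, the vector $dh_1(Y(t))$ is parallel to $Ds=C\dot z$. On the other hand,
$$
dh_1(Y(t))=\sum_{\ell'}a_{\ell'}e^{\ell'\cdot z}(\ell'\cdot\eta+\gamma_{\ell'})=e^{\ell\cdot z}\big[a_\ell(\ell\cdot\eta+1)+o(1)\big].
$$
Indeed, for $\ell'=-2kw_j\ne\ell$ and $-t$ large, we have $(\ell'-\ell)\cdot z\le-\epsilon'ke^{-t}$ with $\epsilon'>0$ fixed. The coefficient $a_{\ell'}$ grows at most exponentially in $k$, and $\ell'\cdot\eta+\gamma_{\ell'}=O(ke^{-t})$.

Take the wedge product with $e^tC\dot z$, which tends to $-C\xi'$. Since $a_\ell\wedge C\xi'\neq0$, we obtain $\ell\cdot\eta+1\to0$. By (4.2), this means $e^{-t}\,\ell\cdot\eta_\infty+1\to0$, which is impossible. ∎

*Proof of Theorem 4.1. Step 1. The common coordinates.* The real-analytic set $\{(t,\tilde t):Ax(t)=\tilde A\tilde x(\tilde t)\}$ has an accumulation point, so it contains an analytic arc. Both readouts are nonconstant, so neither coordinate is constant on this arc. A subarc is thus the graph of an analytic diffeomorphism $\tilde t=\phi(t)$ near some $t_0$. We use $\phi$ to regard $\tilde x$ as a germ in $t$.

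Consider the real vector space of germs that are affine functions of $x$ and also affine functions of $\tilde x$. Choose a basis $1,s_1,\dots,s_m$, and write $s=Sx=\tilde S\tilde x$. The maps $S$ and $\tilde S$ are surjective. The space contains the components of $Ax$, so $m\geq2$ and the readouts factor as claimed. Let $C$ be the linear part of $S$.

*Step 2. The common coordinates evolve autonomously.* Take $f$ reduced, and suppose that $Cp_j\neq0$ for some unobserved $j$. Let $\ell$ be given by Lemma 4.2. By Proposition 3.5, $L$ is a subfield of $\mathcal M$, and $D_s$ acts on it as $d/ds_1$.

Each observed $v_j$ is an affine function of $\tilde x$. Let $\tilde\Lambda\subset\mathbb R^{\tilde n}$ be generated by twice the linear parts of these functions and of the inputs of $\tilde f$. Let $\tilde\ell_1,\dots,\tilde\ell_{\tilde r}$ be a basis, and put
$$
\tilde L=\mathbb C\big(\tilde x,e^{\tilde\ell_1\cdot\tilde x},\dots,e^{\tilde\ell_{\tilde r}\cdot\tilde x}\big).
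$$
This field contains $s$ and the observed $\chi_j$. It is stable under $d/d\tilde t$, hence under $d/ds_1$. Therefore $L_s\subset\tilde L$.

Adjoining $\ell\cdot x$ and $e^{\ell\cdot x}$ to $\tilde L$ thus leaves the transcendence degree at most $\tilde n+\tilde r$. By Theorem 3.1 applied to $\tilde x$, the family consisting of $\ell\cdot x$ and the $\tilde\ell_i\cdot\tilde x$ is not free. The $\tilde\ell_i\cdot\tilde x$ alone are free, so $\ell\cdot x$ is an affine function of $\tilde x$. By the definition of $s$, the vector $\ell$ then lies in the row space of $C$, a contradiction.

Hence only observed inputs occur in $Cf$. This says that $S$ is an exact projection of $f$ onto a neural field $\bar f$ on $\mathbb R^m$. By symmetry, $\tilde S$ is an exact projection of $\tilde f$ onto a neural field $\hat f$.

*Step 3. The two projected fields agree.* The curve $s(t)$ is a spanning solution of $\bar f$, and $\bar f\wedge\hat f$ vanishes along it. After clearing denominators, Proposition 3.5 shows that $\bar f\wedge\hat f=0$ on $\mathbb R^m$. Write $\bar f=-s+\bar h$ and $q=\hat f-\bar f$. Then
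$$
s\wedge q(s)=\bar h(s)\wedge q(s).
$$
The entries of $q$ and $\bar h$ are rational in exponentials of linear forms. The coordinates $s_i$ are algebraically independent over such functions. So $e_i\wedge q=0$ for every $i$, and $q=0$ because $m\ge2$.

Thus $ds/dt=ds/d\tilde t$, which gives $\phi(t)=t+t_*$. The identities extend to all $t$ by analyticity. ∎

**Corollary 4.3.** *In Theorem 4.1, assume that $f$ is reduced with $N$ inputs. Assume also that the kernel of the linear part of $A$ contains no nonzero subspace invariant under all the Jacobians $f'(x)$. Then there is an exact projection $\Pi$ of $\tilde f$ onto $f$ with $x(t)=\Pi\tilde x(t+t_*)$. Each $v_j\circ\Pi$ occurs, up to sign, among the inputs of any representation of $\tilde f$. In particular, such a representation has at least $N$ inputs.*

*Proof.* Differentiating $Cf(x)=\bar f(Sx)$ shows that $\ker C$ is invariant under every $f'(x)$. Hence $S$ is bijective, and we set $\Pi=S^{-1}\tilde S$. The functions $v_j\circ\Pi$ are nonconstant and pairwise distinct up to sign. Apply (S) to the identity stating that $\Pi$ is an exact projection. ∎

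## 5 Case study: the Lotka–Volterra target

The target used in [1] for focused attention meditation is $g_k(x)=x_k\big(1-\sum_j\rho_{kj}x_j\big)$ on $\mathbb R^3$, with
$$
\rho_{jj}=\frac1{a_j},\qquad\rho_{j+1,j}=\frac{1-\lambda_u^j}{a_j},\qquad\rho_{j+2,j}=\frac{1+\lambda_s}{a_j}.
$$
Indices are taken modulo $3$, and $a_j>0$, $0<\lambda_u^j<\lambda_s<1$. The saddles $\bar x_j=a_je_j$ are joined by a heteroclinic cycle $\Gamma$ [1, Proposition 5.2]. At the midpoint of $\bar x_j$ and $\bar x_{j+1}$,
$$
\sum_kg_k/a_k=(\lambda_u^j-\lambda_s)/4\ne0. \tag{5.1}
$$
So the plane through the saddles is not invariant, and no connection is a segment. By analyticity, no arc of a connection is straight.

### 5.1 The target cannot be traced exactly

**Proposition 5.1.** *Let $g$ be any polynomial vector field, $x(t)$ a solution of a neural field, and $A$ a polynomial map. Suppose that $A(x(t))$ traces an arc of a nonconstant orbit of $g$, at any speed. Then the arc lies on an algebraic curve, and on a line if $A$ is affine. In particular, no affine readout of a neural field traces an arc of $\Gamma$.*

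*Proof.* Pass to the hull and take $f$ reduced. The function $A'(x)f(x)\wedge g(A(x))$ vanishes along the solution, hence identically by Proposition 3.5. By (S), the functions $1,\tanh v_j$ are independent over the polynomials. So $A'(x)(c-x)$ and all the $A'(x)p_j$ are parallel to $g(A(x))$, which is not identically zero.

As in Section 3.3, the vectors $c-x$ and $p_j$ span $\mathbb R^n$ for generic $x$. Hence $A'$ has rank at most one, and the image of $A$ lies on an algebraic curve. This curve is a line when $A$ is affine. ∎

### 5.2 One planar arc determines the population network

**Proposition 5.2.** *Let $g$ be the Lotka–Volterra field above and $K$ a compact neighborhood of $\Gamma$. There is $\varepsilon>0$ with the following property. Let $f_\theta$ be a reduced field (1.1) with $\sigma=\tanh$ and $N$ inputs, such that $\|f_\theta-g\|_{C^1(K)}<\varepsilon$. Let $\gamma$ be an orbit of $f_\theta$ passing within $\varepsilon$ of each saddle.*

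1. *No nonzero closed-form germ at a point of $\gamma$ vanishes along $\gamma$.*
2. *Let $A:\mathbb R^3\to\mathbb R^2$ be linear and surjective. Suppose that an affine readout of a solution of $\dot y=-y+\tanh(\tilde Jy+\tilde b)$, with $\tilde N$ populations, traces an arc of $A\gamma$. Then it does so at the same speed, and $\tilde N\ge N$. If $\tilde N=N$, then $\tilde J=WP$ and $\tilde b=b$, after permuting the populations and changing their signs.*

*Proof.* We first show that $\gamma$ is spanning for small $\varepsilon$. Its hull has dimension at least two, and is invariant by Corollary 3.3. Suppose that it were a plane for a sequence $\varepsilon\to0$. In the limit, $g$ would be tangent to the plane through the saddles on a relatively open set, hence everywhere on it. This contradicts (5.1). Assertion 1 now follows from Corollary 3.3.

Next, the matrices $g'(x)$, $x\in K$, have no common eigenvector $\eta$. Since $g'$ is affine, such a vector would be an eigenvector for all $x$. Taking $x=e_j$, the vector with components $\rho_{kj}\eta_k+\delta_{kj}(\rho\eta)_j$ would be parallel to $\eta$. As $\rho_{j+1,j}\ne\rho_{j+2,j}$, this forces $\eta_{j+1}\eta_{j+2}=0$ for every $j$. So $\eta$ is a multiple of some $e_i$. For $j\ne i$, the $j$-th component is then $\rho_{ji}\eta_i\ne0$, a contradiction.

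By compactness of the set of directions, the matrices $f_\theta'(x)$ have no common eigenvector either, if $\varepsilon$ is small. Theorem 4.1 and Corollary 4.3 therefore apply, after passing to the hull of $y$. They give equality of the speeds and $\tilde N\ge N$.

If $\tilde N=N$, we may shift time, permute populations and change signs so that $\tilde Jy+\tilde b=Wx+b=:v$ along the two solutions. Then
$$
\tilde b+\tilde J\tanh v=\dot v+v=b+WP\tanh v .
$$
By Proposition 3.5 and (S), the functions $1,\tanh v_j$ are linearly independent along $\gamma$. Hence $\tilde b=b$ and $\tilde J=WP$. ∎

**Remark 5.3.** The periodic orbits of [1, Theorem 4.11] cross the incoming sections at distances from the stable manifolds that tend to zero as $f_\theta\to g$. They therefore pass arbitrarily near the saddles, and Proposition 5.2 applies to them once the approximation is accurate enough. We have not checked this smallness condition for the trained networks of [1].

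## 6 Summary and conclusions

Tanh neural fields approximate every smooth vector field, but the curves that they trace exactly are very restricted. Their orbits satisfy no closed-form relations beyond those of their affine hulls. Path and timing cannot be adjusted separately: a curved arc of a two-variable recording fixes the speed and an exact projection of the dynamics on the hull. For the sequential activity of [1], any change in the residence times must therefore change the curve itself.

The proofs use a common time constant, real parameters and the poles of tanh. We do not treat unequal time constants or other activations for the network generating the orbit. We also give no stability estimate for noisy data, which would be needed to use the shape of a measured rhythm in practice.

## Supplementary material

### S1 Proof of Lemma 3.6

Write $z_k^m=w_k\cdot x^m$ and $\chi_k(\mathbf x_m)=e^{2\beta_k^m}$, with $\beta^m_k\to\beta_k$. Pass to a subsequence along which, for all $j,k\in\mathcal J$, the ratios $z_k^m/z_j^m$ converge in $\mathbb P^1$ and the directions $z_j^m/|z_j^m|$ converge.

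Fix $j_0\in\mathcal J$. Put $\lambda=z^m_{j_0}$ and $\mu_k=\lim z_k^m/\lambda$. Call $k$ *slow* if $\mu_k=0$, *fast* if $\mu_k=\infty$, and *critical* otherwise. Every $k\notin\mathcal J$ is slow. For fast $k$, let $\zeta_k$ be the limiting direction of $z_k^m/\lambda$. Define
$$
G(\tau)=\sum_{k\text{ critical}}p_k\tanh(\beta_k+\mu_k\tau).
$$
A pole $\tau_*$ of one of these terms is *good* if $\operatorname{Re}(\zeta_k\tau_*)\ne0$ for every fast $k$. The poles of the $k$-th term lie on the line $\operatorname{Re}(\mu_k\tau)=-\beta_k$, which misses the origin. Hence all but finitely many poles are good.

*Step 1. The residues at good poles span the critical $p_k$.* Suppose that $a\in\mathbb C^n$ annihilates these residues of $G$, while $a\cdot p_k\ne0$ for some critical $k$. Among such indices, choose $j$ with $|\mu_j|$ maximal.

Let $k\ne j$ be another such index, and suppose that the two terms share at least two poles. Taking the difference of two shared poles shows that $q=\mu_k/\mu_j$ is rational. Taking real parts gives $\beta_k=q\beta_j$. By (3.2), $v_k=qv_j$. Since $f$ is reduced and $|\mu_j|$ is maximal, $0<|q|<1$.

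Let $M$ be a common denominator of these numbers $q$, with $M=1$ if there are none. Consider the poles of the $j$-th term given by
$$
\beta_j+\mu_j\tau=i\pi\big(\tfrac12+Ml\big),\qquad l\in\mathbb Z .
$$
For each $k$ as above, $\beta_k+\mu_k\tau\in i\pi(q/2+\mathbb Z)$ at these points, and this is not a pole of tanh. Every other term of $a\cdot G$ shares at most one pole with the $j$-th. So $a\cdot G$ has the nonzero residue $a\cdot p_j/\mu_j$ at infinitely many points, a contradiction.

Letting $j_0$ vary, we can choose a basis of $\mathcal C$ consisting of residues at good poles.

*Step 2. A loop around a good pole.* Fix $j_0$ and a good pole $\tau_*$, with residue $R$. Choose a small closed disc $B$ centered at $\tau_*$. We require that it contain neither $0$ nor any other pole of a critical term, and that $\operatorname{Re}(\zeta_k\tau)\ne0$ on $B$ for fast $k$.

Choose $\tau_1\in\partial B$ such that $[0,\tau_1]$ contains no pole of a critical term, and no ray $\beta_k+\mathbb R_+\zeta_k\tau_1$ with $k$ fast contains a pole of tanh. Only countably many points are excluded. Let $\mathcal L$ be the loop that follows $[0,\tau_1]$, goes once around $\partial B$, and returns to $0$.

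There is $\varrho>0$ such that, for large $m$, every $k$ and every $\tau\in\mathcal L$, the number $\beta_k^m+z_k^m\tau/\lambda$ is at distance at least $\varrho$ from the poles of tanh. For slow and fast $k$, the same holds on all of $B$. For slow and critical $k$, these claims follow from uniform convergence. For fast $k$, the real part tends to $\pm\infty$ uniformly on $B$. On the segment, the values with real part in $[-1,1]$ approach a compact piece of the chosen ray, which contains no pole.

*Step 3. The effect of one turn.* Put $\tau=\lambda(e^{-t}-1)$. The curve $(\tau x^m/\lambda+y)*\mathbf x_m$ has $x$-component $e^{-t}x^m+y$. It is an integral curve of $D$ exactly when
$$
\frac{dy}{d\tau}=-\frac{G_m(\tau,y)}{\lambda+\tau},\qquad G_m(\tau,y)=-y+c+\sum_kp_k\tanh\Big(\beta_k^m+\frac{z_k^m}{\lambda}\tau+w_k\cdot y\Big). \tag{S1.1}
$$
Choose $\epsilon>0$ with $4\epsilon|w_k|<\varrho$ for all $k$. On $\mathcal L\times\{|y|\le2\epsilon\}$, the function $G_m$ is bounded and Lipschitz in $y$, uniformly in $m$.

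For $|\eta|\le\epsilon$ and large $m$, the solution with $y(0)=\eta$ thus continues along $\mathcal L$ and stays within $O(|\lambda|^{-1})$ of $\eta$. The two passages along the segment cancel to first order, so its final value is
$$
\Psi_m(\eta)=\eta-\frac1\lambda\oint_{\partial B}G_m(\tau,\eta)\,d\tau+O(|\lambda|^{-2}).
$$
The slow and fast terms are holomorphic on $B$ and contribute nothing. Each critical term converges uniformly on $\partial B$ to $p_k\tanh(\beta_k+\mu_k\tau+w_k\cdot\eta)$. The integral of this limit is $2\pi i\,p_k/\mu_k$ times its number of poles in $B$. By continuity, that number does not depend on $\eta$. Hence, uniformly for $|\eta|\le\epsilon$,
$$
\Psi_m(\eta)=\eta+\frac{\hat R+o(1)}{|\lambda|},\qquad \hat R=-2\pi i\,R\,\lim\frac{|\lambda|}{\lambda}. \tag{S1.2}
$$
The loop ends at $\tau=0$, and the integral curve avoids $\{\Delta=0\}$. By Section 2.3, $\eta*\mathbf x_m\in V$ implies $\Psi_m(\eta)*\mathbf x_m\in V$.

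*Step 4. Many turns.* Apply Step 3 to each residue in the basis from Step 1. This gives maps $\Psi_{i,m}$, large parameters $\lambda_i$, and a basis $(\hat R_i)$ of $\mathcal C$. Take a common $\epsilon$. Put $\xi_i=\epsilon_0\hat R_i$, with $\epsilon_0>0$ so small that $\sum|\xi_i|<\epsilon/2$.

Given numbers $\varsigma_i\in[0,1]$, start from $0$ and apply each $\Psi_{i,m}$ in turn $\lfloor\epsilon_0\varsigma_i|\lambda_i|\rfloor$ times. By (S1.2), all iterates remain in $\{|\eta|\le\epsilon\}$ for large $m$, and the final points $\eta_m$ converge to $\sum\varsigma_i\xi_i$. They satisfy $\eta_m*\mathbf x_m\in V$.

Finally, assume that $w_k\cdot\mathcal C=0$ for all $k\notin\mathcal J$. Modulo $\mathcal C$, equation (S1.1) is then a closed equation involving only the slow indices $k\notin\mathcal J$. For large $m$, its right-hand side is holomorphic and $O(|\lambda|^{-1})$ on a fixed disc containing $\mathcal L$, for $|y|\le2\epsilon$. Its solutions with initial value $|\eta|\le\epsilon$ are therefore single-valued on that disc. Thus $\Psi_{i,m}(\eta)-\eta\in\mathcal C$, and so $\eta_m\in\mathcal C$. ∎
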